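# Optimal Approximation Rates for Deep ReLU Networks under Minimal Integrability Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks of fixed width and depth $L$ approximate functions with $s$ derivatives in $L_q([0,1]^d)$ at the rate $L^{-2s/d}$ in $L_p$, provided that $q$ exceeds the critical exponent $\tau=(s/d+1/p)^{-1}$. We replace the $L_q$ hypothesis by an arbitrary bound on the distribution function of the derivatives. We determine the worst-case error for every such bound, every $s>0$ and every $1\le p\le\infty$. The estimates hold jointly in width and depth, and they match up to constants when the width is fixed or the depth is polynomial in the width. They give a necessary and sufficient condition for the rate $L^{-2s/d}$, which for $p<\infty$ is membership in the Zygmund class $L_\tau(\log L)^{s/d}$. Below this threshold every exponent between $s/d$ and $2s/d$ occurs. The main tools are a network representation of piecewise polynomials on arbitrary dyadic trees and a bound on the number of sign patterns of networks on very large sets.

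## 1 Introduction

Error estimates for neural networks in statistics and in the numerical solution of differential equations depend on how large a network must be to approximate a function of given smoothness. This smoothness is usually known only in an integral sense. In this paper we determine how the error of deep ReLU networks depends on the distribution of the derivatives of the target.

We first describe the function classes. Fix $\Omega=[0,1]^d$, $s>0$ and $1\le p\le\infty$, and define $\tau$ by
$$\frac1\tau=\frac sd+\frac1p .$$
The Sobolev spaces $W^s(L_q)$ and Besov spaces $B^s_r(L_q)$ on $\Omega$ are defined as in [21]. The strict embedding condition $1/q-1/p<s/d$ says that $q>\tau$.

To treat all $s$ and $\tau$ together, we measure smoothness pointwise, in the manner of DeVore and Sharpley [10] and Hajłasz [15]. Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor s\rfloor$. A measurable $g\ge0$ is an *$s$-gradient* of a measurable $f$ if $|f|\le g$ a.e. and, for every axis-parallel cube $Q\subset\Omega$ of side $\ell(Q)$, some $\pi_Q\in\mathcal P$ satisfies
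$$|f-\pi_Q|\le \ell(Q)^s g\quad\text{a.e. on }Q. \tag{1.1}$$
For integer $s$ one may take $|f|$ plus a multiple of the maximal function of the derivatives of order $s$. Write $g^*$ for the decreasing rearrangement of $g$. For any non-increasing $\phi:(0,1)\to[0,\infty)$, set
$$U^s(\phi)=\{f:\ f\text{ has an $s$-gradient $g$ with }g^*\le\phi\}.$$
The unit ball of $W^s(L_q)$ lies in $U^s(Ct^{-1/q})$, as we recall in Appendix A.

Next, let $\sigma(t)=\max\{t,0\}$, and let $\Upsilon^{W,L}$ be the set of functions $\mathbb R^d\to\mathbb R$ computed by networks with activation $\sigma$ and $L$ hidden layers of $W$ neurons each. The weights are unrestricted. We study
$$E(U;W,L)=\sup_{f\in U}\ \inf_{h\in\Upsilon^{W,L}}\|f-h\|_{L_p(\Omega)}.$$

Yarotsky [26] found that networks of fixed width attain the *super-convergent* rate $L^{-2s/d}$ on Hölder classes with $s\le1$. Siegel [21] proved this rate for all Sobolev and Besov balls with $q>\tau$, and Yang [25] extended it to $(WL)^{-2s/d}$ under the same hypothesis. For Hölder classes, the sharper rate $(W^2L^2\log W)^{-s/d}$ is due to Shen, Yang and Zhang [20] for $s\le1$ and to Nagler [19] for all $s$. In the other direction, Siegel [22] showed that super-convergence fails at the endpoint $q=\tau=1$, $p=\infty$. These results leave open how much integrability super-convergence requires, and what happens when there is less.

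Our answer is expressed through the numbers
$$a_i=2^{-i/\tau}\phi(2^{-i}),\qquad i\ge1 .$$
Let $P,T\ge1$ be integers. For $p<\infty$ define
$$K(P,T)=\inf\Big\{\Big(\sum_{i}\frac{a_i^p}{(1+n_i)^{sp/d}}\Big)^{1/p}:\ n_i\in\mathbb Z_{\ge0},\ \sum_i n_i\min\{i,T\}\le PT\Big\}. \tag{1.2}$$
For $p=\infty$ and a set $J$ of positive integers put
$$\nu(J,\epsilon)=\begin{cases}\big(\sum_{i\in J}a_i/\epsilon\big)^\tau,&\tau\ge1,\\ \sum_{i\in J}\min\{a_i/\epsilon,(a_i/\epsilon)^\tau\},&\tau<1.\end{cases}$$
Write $\nu_j(\epsilon)=\nu(\{j,j+1,\dots\},\epsilon)$ and define
$$K(P,T)=\inf\Big\{\epsilon>0:\ \sum_{j=1}^T\nu_j(\epsilon)\le PT\Big\}. \tag{1.3}$$
Here $P$ counts parameters and $T$ counts the bits that can be read from one parameter. Formula (1.2) says that placing a polynomial piece inside a set of measure $2^{-i}$ costs either $i$ bits or one whole parameter, whichever is cheaper.

All logarithms have base 2. Unless stated otherwise, constants depend only on $s,p,d$. In particular they do not depend on $\phi$.

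**Theorem 1.** *There are $C$, $W_0\ge\max\{d,2\}$ and $L_0$ such that for every $\phi$ and all $W\ge W_0$, $L\ge L_0$,*
$$E(U^s(\phi);W,L)\le C\,K\big(W^2L,\ L\lceil\log W\rceil\big).$$

**Theorem 2.** *There is $c>0$ such that for every $\phi$ and all $W\ge\max\{d,2\}$, $L\ge1$,*
$$E(U^s(\phi);W,L)\ge c\,K\big(W^2L,\ L\min\{W,\lceil\log (WL)\rceil\}\big).$$

For a positive integer $\lambda$ we have
$$K(P,T)\le\lambda^{2s/d}K(P_1,T_1)\qquad\text{if }P_1\le\lambda P,\quad T\le T_1\le\lambda T. \tag{1.4}$$
To see this, replace $n_i$ by $\lfloor n_i/\lambda^2\rfloor$ in (1.2), or use $\nu(J,t\epsilon)\le t^{-\tau}\nu(J,\epsilon)$ for $t\ge1$ in (1.3). Thus the two theorems match up to constants for fixed width, which is the setting of [21]. They also match whenever $L$ is bounded by a fixed power of $W$.

The first consequence is an exact criterion for super-convergence. We call the case $p=\infty$, $s<d$ *exceptional*, and set
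$$[\phi]^\tau=\begin{cases}\sum_{j\ge1}\big(\sum_{i\ge j}a_i\big)^\tau&\text{in the exceptional case},\\ \sum_{i\ge1}(i^{s/d}a_i)^\tau&\text{otherwise}.\end{cases}$$

**Corollary 1.** *For $W\ge W_0$ and $L\ge L_0$,*
$$E(U^s(\phi);W,L)\le C[\phi]\,(W^2L^2\log W)^{-s/d}.$$
*For fixed $W\ge W_0$, we have $E(U^s(\phi);W,L)=O(L^{-2s/d})$ if and only if $[\phi]<\infty$.*

The Zygmund class $L_\tau(\log L)^b$ is defined by the quasi-norm
$$\|g\|_{\tau,b}=\Big(\int_0^1\big(g^*(t)\log^b(2/t)\big)^\tau dt\Big)^{1/\tau}.$$
Outside the exceptional case, $[\phi]<\infty$ means that $\phi\in L_\tau(\log L)^{s/d}$. In every case $[t^{-1/q}]<\infty$ when $q>\tau$. Corollary 1 therefore gives all the upper rates quoted above, with Besov balls following by interpolation. It does so under the weakest possible hypothesis on the distribution of the gradient.

The second consequence describes the gradual loss of super-convergence.

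**Corollary 2.** *Let $Z^{s,b}$ consist of the functions having an $s$-gradient with $\|g\|_{\tau,b}\le1$. Put $\beta=b-1+s/d$ in the exceptional case and $\beta=b$ otherwise, and assume $\beta>0$. Fix $A>0$. If $W\ge W_0$, $L\ge L_0$, and either $W\le A$ or $L\le W^A$, then*
$$E(Z^{s,b};W,L)\asymp (W^2L)^{-s/d}\,(L\log W)^{-\min\{\beta,\,s/d\}},$$
*with constants depending also on $b$ and $A$. If $s$ is an integer and $\tau>1$, the same holds for the ball $\{f:\|D^\alpha f\|_{\tau,b}\le1,\ |\alpha|\le s\}$.*

For example, take fixed width and $\nabla f\in L_2(\log L)^b$. In dimension three the optimal $L_6$ rate is $L^{-1/3-\min\{b,1/3\}}$ for $b>0$. In dimension two the optimal uniform rate is $L^{-\min\{b,1\}}$ for $b>1/2$. Related logarithmic thresholds are known for adaptive approximation [8] and for entropy numbers [13].

The main difficulty in Theorem 1 is that many scales may contribute equally. The constructions of [21, 25] use a separate network for each scale and rely on geometric decay to sum their sizes. We instead encode all scales in one tree, following the approach to entropy bounds in [5, 7], and show how a network can navigate that tree. Theorem 2 requires more than the VC-dimension, because the information carried by a concentrated function lies in the positions of its peaks.

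We do not track $W_0$ or the size of the weights. When $W$ is unbounded and $L$ is superpolynomial in $W$, our theorems retain the logarithmic gap present in [1, 19, 21].

Section 2 contains the basic network constructions, and Section 3 the representation of piecewise polynomials on trees. Theorems 1 and 2 are proved in Sections 4 and 5. The corollaries are derived in Appendix A.

## 2 Basic Network Constructions

Depths add under composition, widths add when networks run in parallel, and $t=\sigma(t)-\sigma(-t)$ carries a number through a layer. We use these facts without further mention.

We will also use the following *gate*. Suppose that $z$ is bounded and that, for a fixed $\eta>0$, either all of $t_1,\dots,t_m$ are non-negative or one of them is at most $-\eta$. For sufficiently large $\Lambda$,
$$z\cdot\mathbf 1[t_1,\dots,t_m\ge0]=\sigma(z-u)-\sigma(-z-u),\qquad u=\Lambda\sum_j\sigma(-t_j). \tag{2.1}$$
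This takes two layers of width $m+2$.

An *affine machine* has finitely many states and finitely many real registers. In one step it tests the sign of an affine function of the registers, determined by its state. According to the state and the outcome, it then applies an affine map to the registers and changes state. A run is *regular* if no tested quantity vanishes. The next lemma combines the simulation of machines by networks [23] with the idea of processing $\log W$ bits per layer [1, 20].

**Lemma 1 (Simulating machines).** *Fix an affine machine and its initial state. Let $W\ge2$ and $n\le L\lceil\log W\rceil$. On any compact set of initial register values whose runs are regular for $n$ steps, the values after $n$ steps are computed by a network of width $CW$ and depth $4L$. Here $C$ depends only on the machine.*

*Proof.* By regularity, the sequence of outcomes is locally constant in the initial values. By compactness, the registers are bounded and the tested quantities are bounded away from zero.

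Store the state as an additional integer register. Split the run into at most $2L$ blocks of at most $m=\lceil\frac12\lceil\log W\rceil\rceil$ steps. For each possible starting state and sequence of outcomes in a block, the tests and final values are affine functions of the starting values. Apply (2.1) to these final values, using the appropriately signed tests and two comparisons with half-integers to recognize the state.

The correct sequence passes all its tests. Every other sequence fails a state comparison, or its first incorrect test, by a uniform margin. Summing the gates therefore executes the block in two layers of width $C2^m(m+1)\le C'W$. ∎

Given a set of marked nodes in a rooted tree, including the root, assign every node to its nearest marked ancestor, possibly itself. We call the resulting classes *pieces*.

**Lemma 2 (Cutting trees).** *Let a finite rooted tree have at most $2^d$ children per node and positive node weights of total $S$. For every $m>0$, one can mark at most $1+S/m$ nodes so that each piece, without its root, has weight less than $2^dm$.*

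*Proof.* Work upwards from the leaves. The load of a node is its weight plus the loads of its unmarked children. Mark the node if its load is at least $m$, and mark the root in any case. The loads of the marked nodes sum to $S$, and every unmarked node has load less than $m$. ∎

Networks are continuous, so we temporarily omit a thin set, as in [17, 20, 21]. A function on $\Omega$ is *realizable in size $(W,L)$* if there is a finite $H\subset[0,1]$ such that, for every $\eta>0$, some network of width $W$ and depth $L$ agrees with it on
$$\Omega_{H,\eta}=\{x\in\Omega:\ \operatorname{dist}(x_j,H)\ge\eta\text{ for all }j\}.$$
Dyadic cubes are half-open, and we identify $\Omega$ with the dyadic cube of level zero. If $\mathcal S$ is a finite family of dyadic cubes with $\Omega\in\mathcal S$, then $\mathcal S(x)$ denotes its smallest member containing $x$.

**Lemma 3 (Point location).** *Suppose that $\#\mathcal S\le W^2L$ and that each $Q\in\mathcal S$ has a record $r_Q\in\mathbb R^k$. Then $x\mapsto r_{\mathcal S(x)}$ is realizable in size $(CW,CL)$, where $C=C(d,k)$.*

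*Proof.* Add the smallest common dyadic ancestor of each pair of cubes in $\mathcal S$. Give each new cube the record of the smallest original cube containing it. This at most doubles the family and does not change the function. Under inclusion, the family is now a tree with at most $2^d$ children per node. Lemma 2, with unit weights, cuts it into at most $3WL$ pieces of at most $2^dW$ cubes each.

Number the pieces, and let $j(x)$ be the number of the piece containing $\mathcal S(x)$. By telescoping, $j(x)$ is a linear combination of the indicators of the marked cubes. Evaluate these indicators with (2.1), $W$ at a time, and accumulate the sum.

For piece $j$, form a vector $v_j\in\mathbb R^{CW}$ listing the corner, side length and record increment of each of its cubes. The increment is the cube's record minus that of its parent in the piece. For the root of the piece it is the full record. Pad the list with copies of $\Omega$ having zero increment. With $\chi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$, we have
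$$v_{j(x)}=\sum_j\chi(j(x)-j)\,v_j .$$
This sum can also be accumulated $W$ terms at a time in width $CW$.

Finally, use (2.1) in parallel to test which listed cubes contain $x$, and add their increments. The sum telescopes to $r_{\mathcal S(x)}$. Take $H$ to consist of all coordinates of the vertices of the cubes. ∎

## 3 Representation of Piecewise Polynomials on Trees Using Deep ReLU Networks

The next theorem plays the role of the sparse vector encoding in [21]. It places no restriction on the number of scales. Write $Q^-$ for the dyadic parent of $Q$ and $\|\cdot\|_Q$ for the supremum norm on $Q$. A *dyadic tree* is a finite family of dyadic cubes that contains $\Omega$ and is closed under taking parents.

**Theorem 3.** *Let $W\ge2$, $L\ge1$, $P=W^2L$, $T=L\lceil\log W\rceil$ and $\epsilon>0$. Put $\theta_Q=\epsilon|Q|^{-1/p}$. Let $\mathcal F$ be the disjoint union of a dyadic tree $\mathcal T$ and a family $\mathcal D$ of dyadic cubes, and let $\Pi_Q\in\mathcal P$ for $Q\in\mathcal F$. Assume that*

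1. *$\#\mathcal D\le P$;*
2. *$\sum_{Q\in\mathcal T\setminus\{\Omega\}}\log\big(2+\|\Pi_Q-\Pi_{Q^-}\|_Q/\theta_Q\big)\le PT$;*
3. *$\|\Pi_Q\|_Q\le2^T\theta_Q$ for all $Q\in\mathcal F$.*

*Set $F(x)=\Pi_{\mathcal F(x)}(x)$. There is a bounded function $\tilde F$, realizable in size $(CW,CL)$, with*
$$\|F-\tilde F\|_{L_p}\le C\epsilon\,(PT)^{1/p}.$$

The idea is to cut the tree into $O(P)$ pieces, each described by $O(T)$ bits. As in bit extraction [2], each description is stored in one real number. The network finds the piece relevant to $x$ and reads its description once.

*Proof.* Give the nodes of $\mathcal T$ the weights appearing in condition 2, and give $\Omega$ weight one. Apply Lemma 2 with $m=T$. Treat each member of $\mathcal D$ as a further piece, and let $\mathcal S$ be the set of roots of all pieces. Then $\#\mathcal S\le4P$, and $\mathcal F(x)$ belongs to the piece with root $\mathcal S(x)$.

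*Encoding.* On a cube $Q$ with lower corner $x_Q$, expand polynomials in monomials of $(x-x_Q)/\ell(Q)$. At the root $R$ of a piece put $\tilde\Pi_R=\Pi_R$. For its other cubes, working downwards, round the coefficients of $\Pi_Q-\tilde\Pi_{Q^-}$ to integer multiples $m_{Q,\alpha}\theta_Q$. Add the rounded polynomial to $\tilde\Pi_{Q^-}$ to obtain $\tilde\Pi_Q$. Equivalence of norms on $\mathcal P$ and $\theta_{Q^-}\le\theta_Q$ give
$$\|\Pi_Q-\tilde\Pi_Q\|_Q\le C\theta_Q,\qquad |m_{Q,\alpha}|\le C\big(1+\|\Pi_Q-\Pi_{Q^-}\|_Q/\theta_Q\big). \tag{3.1}$$

Let $\operatorname{label}(Q)$ list the integers $m_{Q,\alpha}$ in binary, with signs and separators. Define $\operatorname{word}(Q)$ recursively by concatenating
$$\langle_e\ \operatorname{label}(Q')\ \operatorname{word}(Q')\ \rangle$$
over the children $Q'$ of $Q$ in the same piece, where $e\in\{0,1\}^d$ is the position of $Q'$ in $Q$. The *tape* of a piece is the word of its root followed by one more $\rangle$. By (3.1), its length is at most $CT$.

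Number the symbols $0,\dots,A-1$, and store a tape $\alpha_1\alpha_2\cdots$ as
$$\xi=\sum_j(2\alpha_j+1)(2A+1)^{-j}.$$
Since $(2A+1)\xi\in[2\alpha_1+1,2\alpha_1+2)$, comparisons with the numbers $2\alpha+\frac12$ identify the first symbol without ties. An affine update then removes it.

*Decoding.* Use Lemma 3 to retrieve the following data for $R=\mathcal S(x)$: the corner $x_R$, the side $\ell(R)$, the number $\theta_R$, the coefficients of $\Pi_R$, and the tape. Initialize a machine with registers $y=x-x_R$, $\ell$, $\theta$, a coefficient vector $c$, and $\xi$. It also has a counter and a scratch register $z$, both initially zero.

A *descent* compares each $y_j$ with $\ell/2$ to find the position $e$ of the child containing $x$, and performs the linear updates
$$y\leftarrow y-e\ell/2,\qquad \ell\leftarrow\ell/2,\qquad\theta\leftarrow2^{d/p}\theta,\qquad c(\cdot)\leftarrow c\big((\cdot+e)/2\big).$$
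The machine starts with a descent and then reads the tape by these rules.

- On $\langle_{e'}$ with $e'\ne e$, it skips to the matching closing bracket, using the counter and comparisons with $\frac12$.
- On $\langle_e$, it reads the label and adds each $m_{Q,\alpha}\theta$ to the corresponding coefficient. This product is formed by resetting $z$ and applying $z\leftarrow2z+\text{bit}\cdot\theta$ for each bit. It then performs another descent.
- On a closing bracket outside a skipped part, it stops reading and performs descents forever.

This machine depends only on $s,p,d$ and spends a bounded number of steps on each symbol. When it stops reading, $c$ represents $\tilde\Pi_Q$ for $Q=\mathcal F(x)$.

Run it for $CT$ steps, enough for at least $T$ further descents, and let $\tilde F(x)$ be the constant coefficient of $c$. This is the value of $\tilde\Pi_Q$ at a point of $Q$ within distance $\sqrt d\,2^{-T}\ell(Q)$ of $x$. By (3.1) and condition 3,
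$$|F(x)-\tilde F(x)|\le C\theta_Q+C2^{-T}\|\tilde\Pi_Q\|_Q\le C\theta_Q .$$
Since $\#\mathcal F\le3PT$, the stated $L_p$ bound follows.

The run is regular unless a coordinate of $x$ belongs to a certain finite set of dyadic rationals. Enlarge the set $H$ from Lemma 3 to include these. The initial register values then form a compact set as $x$ ranges over $\Omega_{H,\eta}$, and Lemma 1 completes the proof. ∎

## 4 Optimal Approximation of Smooth Functions Using Deep ReLU Networks

Throughout this section $W\ge2$, $L\ge1$, $P=W^2L$ and $T=L\lceil\log W\rceil$. Note that $PT\le2^{4T}$. By replacing $L$ with a constant multiple of itself, we may apply Theorem 3 with the right-hand sides of its three conditions relaxed to
$$CP,\qquad CPT,\qquad C(PT)^{1/\tau}\theta_Q. \tag{4.1}$$

Fix $f\in U^s(\phi)$ with gradient $g$ and polynomials $\pi_Q$, taking $\pi_\Omega=0$. Put $u_\Omega=0$ and $u_Q=\pi_Q-\pi_{Q^-}$ for the other dyadic cubes. Since $g<\infty$ a.e., (1.1) gives $f=\sum_Qu_Q\mathbf 1_Q$ a.e., with the sum taken level by level.

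We sort the cubes by the size of $g$ on them. Let $G_1=\Omega$. For $i\ge2$, let $G_i$ be the union of the dyadic cubes more than half of whose measure lies in $\{g>\phi(2^{1-i})\}$. These sets decrease, and $|G_i|\le2^{2-i}$.

The *class* of $Q$ is the largest $i$ with $Q\subset G_i$. It cannot decrease on passing to a child. For $Q$ of class $i$ put $\rho_Q=2^i|Q|\le4$.

On at least half of such a cube we have $g\le\phi(2^{-i})$, and hence $|u_Q|\le C\ell(Q)^s\phi(2^{-i})$. By the Remez inequality [6], a member of $\mathcal P$ bounded by one on half of a cube is bounded by $C$ on all of it. Therefore
$$\|u_Q\|_Q\le Ca_i2^{i/p}\rho_Q^{s/d}=Ca_i\rho_Q^{1/\tau}|Q|^{-1/p}. \tag{4.2}$$
At most $4/\rho$ cubes of class $i$ have $\rho_Q=\rho$. Summing over levels gives
$$\#\{Q\text{ of class }i:\ \rho_Q\ge t\}\le8/t. \tag{4.3}$$

**Proposition 1.** *Let $p<\infty$, and let $(n_i)$ satisfy the constraint in (1.2). Put $e_i=a_i(1+n_i)^{-s/d}$ and suppose that $e=\|(e_i)\|_{\ell_p}<\infty$. Then $\|f-\tilde F\|_{L_p}\le Ce$ for a bounded $\tilde F$ realizable in size $(CW,CL)$.*

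*Proof.* If $e=0$ then $f=0$, so assume $e>0$. Keep a cube of class $i$ when $\rho_Q>4/(1+n_i)$. At most $4n_i$ cubes of class $i$ are kept. Let $F=\sum_{Q\text{ kept}}u_Q\mathbf 1_Q$.

Summing (4.2) over the discarded cubes containing a point gives $|f-F|\le C\sum_ie_i2^{i/p}\mathbf 1_{G_i}$. Integrate over the sets $G_j\setminus G_{j+1}$ and apply Young's convolution inequality:
$$\|f-F\|_{L_p}^p\le C\sum_j\Big(\sum_{i\le j}2^{(i-j)/p}e_i\Big)^p\le Ce^p .$$

Let $\mathcal T$ consist of $\Omega$, the kept cubes of class less than $T$, and their ancestors. Let $\mathcal D$ consist of the remaining kept cubes. Then $\#\mathcal D\le4\sum_{i\ge T}n_i\le4P$.

To count $\mathcal T$, fix $i<T$ with $n_i\ge1$. There are at most $4n_i$ dyadic cubes of volume at least $1/(1+n_i)$. Each kept cube of class $i$ has at most $i$ ancestors of volume below $1/(1+n_i)$, counting itself. Hence
$$\#\mathcal T\le1+C\sum_{i<T}in_i\le CPT .$$

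Put $\epsilon=e(PT)^{-1/p}$, and let $\Pi_Q$ be the sum of $u_{Q'}$ over the kept cubes $Q'\supset Q$. By (4.2) and (4.3), the $m$-th largest kept cube of class $i$ satisfies $\|u_Q\|_Q/\theta_Q\le Ca_im^{-1/\tau}/\epsilon$. For $n_i\ge1$, the inequalities $\sum_{m\le n}\log(n/m)\le Cn$ and $\log(2+t)\le C(1+t^p)$ give
$$\sum_{m\le4n_i}\log\Big(2+\frac{Ca_i}{\epsilon\, m^{1/\tau}}\Big)\le Cn_i\Big(1+\frac{a_i^p}{\epsilon^pn_i^{p/\tau}}\Big)\le C\Big(n_i+\frac{e_i^p}{\epsilon^p}\Big).$$
The sum over $i$ is at most $CPT$. Each cube of $\mathcal T$ that is not kept contributes one to condition 2 of Theorem 3. Finally, (4.2) and a geometric sum over ancestors give
$$|Q|^{1/p}\|\Pi_Q\|_Q\le C\sup_ia_i\le C(PT)^{s/d}e=C(PT)^{1/\tau}\epsilon .$$
Thus the bounds (4.1) hold, and Theorem 3 gives $\|F-\tilde F\|_{L_p}\le Ce$. ∎

When $p=\infty$, errors from different classes can add up at a single point, so a different selection rule is needed. For $Q$ of class $i$ put $\Delta_Q=a_i\rho_Q^{1/\tau}$, so that $\|u_Q\|_Q\le C\Delta_Q$.

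A *chain* is a finite sequence of dyadic cubes, each a child of the preceding one. Its *length* is the sum of its $\Delta_Q$. The cubes of any one class occur consecutively in a chain, and their total contribution is at most $C$ times that of the first of them. We will cut the tree into parts with short chains, a device also used for summation operators on trees [16].

**Lemma 4.** *Let $p=\infty$. Suppose that $n$ chains, no two sharing a cube, consist of cubes of class at least $j$ and each have length greater than $\epsilon$. Then $n\le C\nu_j(\epsilon)$.*

*Proof.* First consider the chains whose first class contributes at least $\epsilon/2$. Their first cubes satisfy $\Delta_Q\ge c\epsilon$. By (4.3) and $\rho_Q\le4$, their number is at most
$$C\sum_{i\ge j,\ a_i\ge c'\epsilon}(a_i/\epsilon)^\tau\le C\nu_j(\epsilon).$$

Number the other chains $m=1,\dots,n'$. If class $i$ occurs in chain $m$ but is not its first class, let $h_{i,m}=\Delta_Q$ for the first cube $Q$ of that class. Otherwise put $h_{i,m}=0$. For fixed $i$ these cubes are distinct maximal dyadic subcubes of $G_i$, so they are disjoint. Hence $\sum_mh_{i,m}^\tau\le4a_i^\tau$. Also $\sum_ih_{i,m}\ge c\epsilon$ for every $m$, so
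$$cn'\epsilon\le\sum_{i\ge j}\sum_m\min\{\epsilon,h_{i,m}\}.$$
If $\tau\ge1$, Hölder's inequality bounds the inner sum by $Ca_i(n')^{1-1/\tau}$. If $\tau<1$, it is at most $C\min\{a_i,\epsilon^{1-\tau}a_i^\tau\}$. In both cases $n'\le C\nu_j(\epsilon)$. ∎

**Proposition 2.** *Let $p=\infty$ and suppose that $\sum_{j\le T}\nu_j(\epsilon)\le PT$. Then $f$ agrees a.e. with a continuous function, and $\|f-\tilde F\|_{L_\infty}\le C\epsilon$ for some $\tilde F$ realizable in size $(CW,CL)$.*

*Proof.* From $\nu_1(\epsilon)\le PT$ we obtain
$$\sum_ia_i\le2\epsilon(PT)^{1/\tau}. \tag{4.4}$$
A chain starting at level $l$ has length at most
$$\eta_l=C\sum_ia_i\min\{1,2^{(i-ld)/\tau}\},$$
and $\eta_l\to0$. In particular $|f-\pi_Q|\le C\eta_l$ a.e. on a dyadic cube $Q$ of level $l$.

Let $Q'\supset Q$ be a cube made of $2^d$ dyadic cubes of level $l$. Since $g\le\phi(|Q|/2)$ on half of $Q$, the Remez inequality gives $\|\pi_Q-\pi_{Q'}\|_Q\le Ca_{ld+1}$. Thus $f$ is within $C(\eta_l+a_{ld+1})$ of a polynomial a.e. on each such $Q'$. Any two sufficiently close points lie in the closure of a common $Q'$. Letting $l\to\infty$ shows that $f$ is uniformly continuous off a null set.

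Choose $l_0$ minimal with $2^{l_0d}\ge C_1PT$. If $C_1$ is large enough, (4.4) shows that
$$\text{in a chain starting at level }\ge l_0+j,\text{ the classes }i<j\text{ contribute at most }\epsilon. \tag{4.5}$$
Call a cube *active* if a chain of length greater than $2\epsilon$ starts there. There are finitely many active cubes, and their parents are active. Let $\mathcal T$ consist of $\Omega$ and the active cubes of level at most $l_0+T$. By (4.5) and Lemma 4, at most $C\nu_j(\epsilon)$ cubes of level $l_0+j$ are active. Hence $\#\mathcal T\le CPT$.

Construct $\mathcal D$ greedily, starting from the empty set. Consider the chains of length greater than $2\epsilon$ that lie at levels greater than $l_0+T$ and contain no member of $\mathcal D$. Choose one whose first cube is as small as possible, and add that cube to $\mathcal D$. Repeat until no such chain remains.

The chosen chains share no cubes, since a later chain sharing a cube with an earlier one would contain the earlier one's first cube. Thus (4.5) and Lemma 4 give $\#\mathcal D\le C\nu_T(\epsilon)\le CP$.

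Put $\Pi_Q=\pi_Q$ on $\mathcal F=\mathcal T\cup\mathcal D$. Consider a chain of cubes containing $x$ that starts at a child of $\mathcal F(x)$. Either this child is inactive, or the chain lies at levels greater than $l_0+T$ and contains no member of $\mathcal D$. Its length is therefore at most $2\epsilon$. It follows that $|f(x)-\pi_{\mathcal F(x)}(x)|\le C\epsilon$ a.e.

Applying Lemma 4 to chains with one cube gives
$$\sum_{Q\in\mathcal T}\log\big(2+\|u_Q\|_Q/\epsilon\big)\le C\#\mathcal T+C\sum_{m\ge0}\nu_1(2^m\epsilon)\le CPT .$$
Moreover $\|\pi_Q\|_Q\le C\sum_ia_i\le C\epsilon(PT)^{1/\tau}$. The bounds (4.1) hold, and Theorem 3 applies. ∎

It remains to deal with the omitted thin set. For $p=\infty$ we use the median argument of [17], with $O(d)$ copies as in [19, 21].

*Proof of Theorem 1.* We may assume that $K$ is finite. For $p<\infty$, take $\tilde F$ from Proposition 1 and a network agreeing with it on $\Omega_{H,\eta}$. Clip the output to $[-\sup|\tilde F|,\sup|\tilde F|]$, using one more layer. These networks converge to $\tilde F$ in $L_p$ as $\eta\to0$.

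For $p=\infty$, take $\tilde F$ from Proposition 2. Choose $0<\gamma<1$ less than half the smallest gap in $H$, and so small that $|f(x)-f(x')|\le\epsilon$ when $\|x-x'\|_\infty\le\gamma$. Put $\eta=\gamma/(4d+4)$, and let the network $h$ agree with $\tilde F$ on $\Omega_{H,\eta}$. Consider the points
$$x^{(j)}=(1-\gamma)x+2j\eta(1,\dots,1)\in\Omega,\qquad j=1,\dots,2d+1 .$$
Each coordinate is at distance less than $\eta$ from $H$ for at most one $j$. So, for almost every $x$, at least $d+1$ of the values $h(x^{(j)})$ are within $C\epsilon$ of $f(x)$. The same then holds for their median, which a network of fixed size computes from maxima and minima.

In both cases we have proved that
$$E(U^s(\phi);C_2W,C_2L)\le CK(W^2L,L\lceil\log W\rceil)$$
for an integer constant $C_2$. Apply this with $\lfloor W/C_2\rfloor$ and $\lfloor L/C_2\rfloor$ in place of $W$ and $L$, and use (1.4). ∎

## 5 Lower Bounds

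In this section $W\ge\max\{d,2\}$, $P=W^2L$ and $T=L\min\{W,\lceil\log(WL)\rceil\}$. Since $\log P\le2T$, for $S\ge0$ we have
$$S\le CP\big(T+\log(2+S)\big)\quad\Longrightarrow\quad S\le C'PT. \tag{5.1}$$

We use two classical facts about real polynomials of degree at most $D$ in $n$ variables.

- Any $m\ge n$ of them take at most $(8eDm/n)^n$ sign vectors [24, 14].
- The common zero set of any number of them has at most $(2D)^n$ connected components [18].

For fixed width, the following count is contained in the argument of [21, Section 5]. For general width, layer-by-layer counting as in [1] would give $PL\log M$ in place of $P\log M$. We remove the extra factor by passing to small systems of equations, a standard technique in real algebraic geometry [3].

**Lemma 5.** *For any $M\ge1$ pairs $(x_j,t_j)\in\mathbb R^d\times\mathbb R$, the number of vectors $(\mathbf 1[h(x_j)>t_j])_{j\le M}$ with $h\in\Upsilon^{W,L}$ is at most $2^{CP(T+\log M)}$.*

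*Proof.* Let $n\le3P$ be the number of parameters. Deciding whether $h(x_j)>t_j$ involves $WL+1$ questions, one per neuron and one for the output. Each asks whether a polynomial $q$ in the parameters is positive. This polynomial has degree at most $L+1$ and is determined by $j$ and the earlier answers for $j$. Call the list of answers a *transcript*.

For any $n$ pairs there are at most $2^{CPT}$ joint transcripts. Indeed, applying the sign bound one layer at a time gives $(CWL)^{n(L+1)}$. Applying it once to all of the at most $n(WL+1)2^{WL}$ possible questions gives $2^{CnWL}$.

Now choose one parameter vector for each joint transcript $\omega$ that occurs on all $M$ pairs. Let $\eta>0$ be smaller than every positive value of a question polynomial at these vectors. For each question choose $0<t_q^-<t_q^+<\eta$. For a generic choice, no $n+1$ equations $q=t_q^\pm$ from distinct questions have a common solution, because a polynomial map $\mathbb R^n\to\mathbb R^{n+1}$ has an image of measure zero.

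Define a closed set $Z_\omega$ by requiring $q\ge t_q^+$ for the positive answers in $\omega$ and $q\le t_q^-$ for the negative ones. These sets are non-empty. They are pairwise disjoint, since different transcripts give opposite answers to a common question.

Take a point of $Z_\omega$ at which as many constraints as possible are equalities. Let $V$ be the solution set of these at most $n$ equations. By maximality, all other constraints are strict on $V\cap Z_\omega$. This intersection is therefore both open and closed in $V$, and it contains a component of $V$. That component determines $\omega$.

To specify the component, we give $n$ pairs, their joint transcript, at most $n$ of their questions, and a component of the resulting zero set. The number of choices is at most
$$M^n\,2^{CPT}\,\big(1+n(WL+1)\big)^n\,(2L+2)^n\le2^{CP(T+\log M)}.\qquad∎$$

We next construct members of $U^s(\phi)$ with peaks whose positions can be chosen independently.

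Fix a smooth $\psi\ge0$, supported in $[-\frac14,\frac14]^d$ and equal to a positive constant on $[-\frac18,\frac18]^d$. After multiplying $\psi$ by a small constant, the indicator of $z+r[-\frac12,\frac12]^d$ is an $s$-gradient of $r^s\psi((\cdot-z)/r)$ for every $r\le1$. In (1.1), use a Taylor polynomial if $Q$ meets the support and $\ell(Q)<r/4$, and use zero otherwise. Gradients of a finite sum may be added.

Fix cubes $R_i\subset\Omega$, $i\ge1$, with disjoint interiors and sides $(2^{1/(2d)}-1)2^{-i/(2d)}$. A *batch* consists of a finite non-empty set $I$ of positive integers and an integer $m\ge1$. We use finitely many batches with disjoint index sets.

For a batch with $i=\min I$, divide $R_i$ into $\lceil m^{1/d}\rceil^d$ equal cubes and select $m$ of them, called *cells*. Divide each cell $B$ into $\lceil8\cdot2^{i/(2d)}\rceil^d$ equal cubes. Their side $r$ satisfies
$$c\,2^{-i}/m\le r^d\le2^{-i-1}/m .$$
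Put $w_B=\min\{i,T\}$, and designate $\lceil8\cdot2^{w_B/2}\rceil$ of these small cubes as the *slots* of $B$.

For $j\in I$ put $r_j=2^{(i-j)/d}r$, and define $\kappa_j\ge0$ by $\sum_{k\in I,\,k\le j}\kappa_k=\phi(2^{-j})$. Choose one slot $\omega_B$ in each cell. At its center $z$ place the peak
$$\sum_{j\in I}\kappa_jr_j^s\,\psi\big((x-z)/r_j\big),$$
and let $f_\omega$ be the sum of all peaks.

The sum $g$ of the corresponding gradients equals $\phi(2^{-j})$ on a set of measure at most $2^{-j-1}$ associated with each index $j$ in use, and vanishes elsewhere. Hence
$$|\{g>\phi(t)\}|\le\sum_{2^{-j}<t}2^{-j-1}\le t,$$
so $f_\omega\in U^s(\phi)$. Moreover,
$$|D^\alpha f_\omega|\le Cg\qquad(|\alpha|\le s). \tag{5.2}$$
Interchanging two sums gives $\sum_{j\in I}\phi(2^{-j})2^{-js/d}\le C\sum_{j\in I}\kappa_j2^{-js/d}$. The height $H_B$ of the peak at its center therefore satisfies
$$H_B\ge c\,m^{-s/d}\sum_{j\in I}2^{-js/d}\phi(2^{-j}). \tag{5.3}$$

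*Proof of Theorem 2 for $p=\infty$.* Let $\lambda$ be a large integer constant and let $0<\epsilon<K(\lambda P,T)$. Put $k_*=\lfloor\log T\rfloor$. Define blocks of indices by $J_k=\{2^k,\dots,2^{k+1}-1\}$ for $0\le k<k_*$ and $J_{k_*}=\{i\ge2^{k_*}\}$. Then
$$\lambda PT<\sum_{j\le T}\nu_j(\epsilon)\le\sum_{k\le k_*}2^k\nu_{2^k}(\epsilon)\le C\sum_{k\le k_*}2^k\nu(J_k,\epsilon).$$
For $\tau<1$, the last step uses additivity of $\nu$. For $\tau\ge1$, it uses additivity of $\nu^{1/\tau}$ and Young's inequality. Truncate the last block to a finite set so that the right-hand side still exceeds $\lambda PT$.

Within $J_k$ we can form batches satisfying $m^{-1/\tau}\sum_{i\in I}a_i\ge\epsilon$, with at least $\nu(J_k,\epsilon)/2-1$ cells in total.

- If $\tau\ge1$, use $I=J_k$ and $m=\lfloor\nu(J_k,\epsilon)\rfloor$, provided this is positive.
- If $\tau<1$, use $I=\{i\}$ and $m=\lfloor(a_i/\epsilon)^\tau\rfloor$ whenever $a_i\ge\epsilon$. Group the other indices greedily into sets with $\epsilon\le\sum_Ia_i<2\epsilon$, and give each set $m=1$.

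By (5.3), all peaks have height at least $c_1\epsilon$. Also $S=\sum_Bw_B\ge c\lambda PT-2T$.

Suppose that every $f_\omega$ has a network approximant with error less than $c_1\epsilon/2$. Thresholding at $c_1\epsilon/2$ at the centers of the slots then recovers $\omega$. There are at least $2^{S/2}$ choices of $\omega$ and at most $9S2^T$ slots. Lemma 5 and (5.1) give $S\le CPT$, a contradiction for large $\lambda$.

Hence $E(U^s(\phi);W,L)\ge cK(\lambda P,T)$, and (1.4) finishes the proof. ∎

For $p<\infty$ a network may miss some peaks. We must show that the missed peaks carry a fixed share of the total mass.

*Proof of Theorem 2 for $p<\infty$.* Let $K_N$ be the infimum (1.2) with the sums restricted to $i\le N$. Then $K_N\to K(P,T)$. Indeed, if $(a_i)\in\ell_p$ the omitted tail tends to zero. Otherwise $K_N\to\infty$, since $n_i\le PT$. It suffices to bound the error below by $cK_N$, and we may assume $K_N>0$. All indices below satisfy $i\le N$ and $a_i>0$.

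Put $w_i=\min\{i,T\}$ and, for $\epsilon>0$,
$$\mu_i=\max\Big\{1,\Big(\frac{a_i^p}{\epsilon w_i}\Big)^{\tau/p}\Big\},\qquad S(\epsilon)=\sum_ia_i^p\mu_i^{-sp/d}.$$
When $\mu_i>1$, the corresponding summand is $\epsilon w_i\mu_i$. The continuous function $S(\epsilon)/\epsilon$ thus tends to $\infty$ as $\epsilon\to0$, and it tends to $0$ as $\epsilon\to\infty$. For a large constant $\lambda>1$, choose $\epsilon$ with $S(\epsilon)=\lambda\epsilon PT$. The allocation $n_i=\lfloor\mu_i/\lambda\rfloor$ is then admissible, so
$$K_N^p\le\lambda^{sp/d}S(\epsilon). \tag{5.4}$$

Use the batches $I=\{i\}$, $m=m_i=\lceil\mu_i\rceil$. Give each cell $B$ of this batch the mass $v_B=a_i^pm_i^{-p/\tau}$. Then
$$v_B\le\epsilon w_B,\qquad\Sigma:=\sum_Bv_B\ge2^{-sp/d}S(\epsilon).$$
By (5.3), $H_B^pr_B^d\ge cv_B$, where $r_B$ is the side of a slot of $B$.

Fix $y\in Y=[-\frac18,\frac18]^d$, and sample each slot with center $z$ at $z+r_By$. The *guess* of a network $h$ in $B$ is the first slot where its sampled value exceeds $H_B/2$, or the first slot if there is none. If the guess differs from $\omega_B$, then $|f_\omega-h|\ge H_B/2$ at some sample point of $B$. Consequently,
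$$\|f_\omega-h\|_{L_p}^p\ge c\int_Y\sum_Bv_B\,\mathbf 1[\text{the guess in $B$ differs from }\omega_B]\,dy. \tag{5.5}$$

For fixed $y$, take a maximal family $\mathcal N$ of vectors of network guesses that pairwise differ on cells of total mass greater than $\Sigma/4$. We bound its size by Dudley's sampling argument [11]. Draw $n=1+\lceil8\ln\#\mathcal N\rceil$ cells independently with probabilities $v_B/\Sigma$. Since $(\#\mathcal N)^2e^{-n/4}<1$, some sample distinguishes all members of $\mathcal N$. These cells contain at most $9n2^T$ slots. Lemma 5 and (5.1) give $\log\#\mathcal N\le CPT$.

Now choose the $\omega_B$ independently and uniformly. For a fixed vector of guesses, let $X$ be the mass of the correctly guessed cells. Put $t=(\ln2)/(2\epsilon)$, so that $e^{tv_B}\le2^{w_B/2}$. Using $e^u-1\le ue^u$, we get
$$\mathbb Ee^{tX}\le\prod_B\Big(1+\frac{e^{tv_B}-1}{8\cdot2^{w_B/2}}\Big)\le e^{t\Sigma/8}.$$
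Jensen's inequality gives $\mathbb E\max_{\mathcal N}X\le\Sigma/8+t^{-1}\ln\#\mathcal N$. By maximality of $\mathcal N$, the expected maximum of $X$ over all networks is at most
$$\frac\Sigma4+\frac\Sigma8+C\epsilon PT\le\frac\Sigma2,$$
provided $\lambda$ is large enough.

This holds for every $y$. For any choice of networks $h_\omega$, averaging (5.5) over $\omega$ and using (5.4) gives
$$\mathbb E\|f_\omega-h_\omega\|_{L_p}^p\ge c\Sigma\ge c'K_N^p.\qquad∎$$

## Appendix A. Consequences for Classical Spaces

We first estimate $K$. In the exceptional case, (1.3) gives
$$K(P,T)=(PT)^{-s/d}\Big(\sum_{j\le T}A_j^\tau\Big)^{1/\tau},\qquad A_j=\sum_{i\ge j}a_i. \tag{A.1}$$
In all other cases, for every $J\subset\{1,\dots,T\}$,
$$\Big(PT+\sum_{i\in J}i\Big)^{-s/d}\big\|(i^{s/d}a_i)_{i\in J}\big\|_{\ell_\tau}\le K(P,T)\le(PT)^{-s/d}\big\|(\min\{i,T\}^{s/d}a_i)\big\|_{\ell_\tau}. \tag{A.2}$$
For $p<\infty$, the left inequality follows from Hölder's inequality. For the right one, put $x_i=(\min\{i,T\}^{s/d}a_i)^\tau$ and take
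$$n_i=\Big\lfloor\frac{PT\,x_i}{\min\{i,T\}\sum_jx_j}\Big\rfloor .$$
For $p=\infty$ and $\tau\le1$, both inequalities follow from $x^\tau-1\le\min\{x,x^\tau\}\le x^\tau$.

*Proof of Corollary 1.* The upper bound follows from Theorem 1, (A.1) and (A.2). For fixed $W$, Theorem 2 and the same formulas give
$$\liminf_{L\to\infty}L^{2s/d}E(U^s(\phi);W,L)\ge c_W[\phi].$$
Here (A.2) is applied with a fixed finite $J$, which is then allowed to increase. ∎

We next recall from [10] how derivatives give gradients. Let $f\in W^s(L_q)$ with $1\le q<\infty$. For integer $s$ put $v=\sum_{|\alpha|=s}|D^\alpha f|^q$. Otherwise put
$$v(x)=\sum_{|\alpha|=\lfloor s\rfloor}\int_\Omega\frac{|D^\alpha f(x)-D^\alpha f(y)|^q}{|x-y|^{d+(s-\lfloor s\rfloor)q}}\,dy .$$
The Bramble–Hilbert lemma [12] provides $\pi_Q\in\mathcal P$ with $\|f-\pi_Q\|_{L_q(Q)}^q\le C\ell(Q)^{sq}\int_Qv$.

Let $Q=Q_0\supset Q_1\supset\cdots$ be the successive dyadic subcubes of $Q$ containing $x$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. Equivalence of norms on $\mathcal P$ gives
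$$|\pi_{Q_{j+1}}(x)-\pi_{Q_j}(x)|\le C\ell(Q_j)^s(\mathcal Mv(x))^{1/q}.$$
By Lebesgue's differentiation theorem, $\pi_{Q_j}(x)\to f(x)$ a.e. Summing over $j$ shows that
$$g=|f|+C(\mathcal Mv)^{1/q} \tag{A.3}$$
is an $s$-gradient. The weak-type maximal inequality gives $g^*(t)\le C\|f\|_{W^s(L_q)}t^{-1/q}$, with $C$ now depending also on $q$. For $q=\infty$, Taylor's theorem gives a constant gradient.

Thus, for $q>\tau$, Corollary 1 gives the rate $N^{-s/d}$ on Sobolev balls, where $N=W^2L^2\log W$. For $f$ in the unit ball of $B^s_r(L_q)$, choose non-integers $0<s_0<s<s_1$ with $s_0>d/q-d/p$. Real interpolation [9] gives $f=f_0+f_1$ with $\|f_j\|_{W^{s_j}(L_q)}\le CN^{(s_j-s)/d}$. Approximating both terms in parallel yields the same rate on Besov balls for all sufficiently large $W$ and $L$.

*Proof of Corollary 2.* If $\|\phi\|_{\tau,b}\le1$, monotonicity of $\phi$ gives $\sum_i(i^ba_i)^\tau\le C$. In the exceptional case, Hardy's inequality and $\beta>0$ also give
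$$\sum_jj^{\beta\tau-1}A_j^\tau\le C\sum_i(i^ba_i)^\tau\le C.$$
In every case, (A.1) or (A.2) now yields $K(P,T)\le CP^{-s/d}T^{-\min\{\beta,s/d\}}$.

For the reverse inequality take $m\in\{1,T\}$ and
$$\phi(t)=\begin{cases}c\,m^{-b-1/\tau}\max\{t,2^{-2m}\}^{-1/\tau}&\text{in the exceptional case},\\ c\,m^{-b}2^{m/\tau}\,\mathbf 1_{(0,2^{-m}]}(t)&\text{otherwise}.\end{cases}$$
For small $c$ we have $\|\phi\|_{\tau,b}\le1$. In the first case $A_j\ge cm^{-\beta}$ for $j\le m$, and in the second $a_m=cm^{-\beta}$. Formula (A.1), or (A.2) with $J=\{m\}$, gives
$$K(P,T)\ge c(PT)^{-s/d}m^{s/d-\beta}.$$
Choose the better value of $m$ and apply Theorems 1 and 2. Their values of $T$ are comparable in the stated range of $W$ and $L$.

Finally, let $s$ be an integer and $\tau>1$. The operator $\mathcal M$ is bounded on $L_\tau(\log L)^b$ [4]. By (A.3) with $q=1$, the ball defined by weak derivatives lies in a constant multiple of $Z^{s,b}$. By (5.2), it contains a fixed multiple of every function used in the lower bound. ∎
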